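\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\opt}{\mathrm{opt}}

\title{Beyond Polynomial Regression:\\ Limits for Learning and Pseudorandomness Below the Second Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun and Steinke showed that polynomials cannot approximate halfspaces under many heavy-tailed distributions, and asked whether other features or other learning algorithms can succeed. They also proved a lower bound on the independence needed for tail bounds on linear functions. We give new lower bounds in both settings, for every exponent $1\le p<2$. Below, $c>0$ depends only on $p$.

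First, we construct a single distribution on $\R^n$ whose one-dimensional projections all have, after rescaling, a density within a constant factor of $(1+|t|)^{-1-p}$. Under this distribution, any linear space that approximates all halfspaces to $L_1$ error $0.99$ has dimension at least $n^{(\log n)^c}$, even if the space is tailored to the distribution. The same bound holds for the statistical query complexity of weak agnostic learning. Polynomial-time learning is ruled out if noisy parity on $m$ bits requires circuits of size $2^{m^{1-o(1)}}$. The distribution has infinite variance, and we leave the finite-variance case open.

Second, we show that $d^{1+c}$-wise independence does not give Markov's inequality for the $p$th moment of a degree-$d$ polynomial. Under such a distribution, the polynomial can exceed its $L_p$ norm on the uniform cube by a factor of $\exp(d^c)$ with probability $1-o(1)$.

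Both results come from one construction. The indicator of even parity on $m$ bits can be approximated pointwise by a sum $\sum_j|P_j|^p$ in which every polynomial $P_j$ has degree $O(m^{1-c})$. For $p=2$, degree $m/2$ is necessary.
\end{abstract}

\section{Introduction}

A lower bound for polynomial approximation usually rules out a particular method. It is then natural to ask whether the obstacle lies in the method or in the problem. Bun and Steinke \cite{BS14} used weighted approximation theory to prove two lower bounds, one for polynomial regression under heavy-tailed distributions and one for concentration under limited independence. The first concerns only polynomial features, and the second concerns only linear functions.

In this work, we prove lower bounds that hold for arbitrary features and for polynomials of high degree. Our starting point is the boundary case of their result on learning. Polynomials are dense under the weight $\exp(-|t|^\gamma)$ when $\gamma=1$, but not when $\gamma<1$. We show that the boundary weight appears on the Boolean cube when error is measured partly in $L_2$ and partly in $L_p$ with $p<2$. Density under this weight then lets low-degree polynomials detect parity.

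\subsection{Learning Halfspaces with Heavy Tails}

A halfspace is a function $f(x)=\sgn(u\cdot x-\theta)$ on $\R^n$, where $\sgn(0)=1$. An agnostic learner receives labeled examples $(x,y)$ and seeks a hypothesis with error at most $\opt+\eps$, where $\opt$ is the error of the best halfspace. The $L_1$ regression algorithm of Kalai et al.\ \cite{KKMS08} does this given a linear space of features that approximates every halfspace in $L_1$. Under log-concave distributions, polynomials of degree $O_\eps(1)$ form such a space, and its dimension is $n^{O_\eps(1)}$.

Bun and Steinke call a distribution on $\R$ \emph{log-superlinear} (LSL) if its density is at least $C\exp(-|t|^\gamma)$ for some $C>0$ and $\gamma\in(0,1)$. Power laws are among their examples. They proved that under an LSL distribution the sign function is at positive $L_1$ distance from the polynomials. This obstruction is one-dimensional, and on the line it is avoided by using $O(1/\eps)$ step functions as features. They therefore left open the following.

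\begin{question}\label{q:features}
Can other features, or other algorithms, be used to agnostically learn high-dimensional halfspaces under LSL distributions?
\end{question}

\subsubsection{Our Results}

The LSL condition bounds the density only from below, so any distribution can be made to satisfy it by mixing in a heavy-tailed component. An informative negative answer should also bound the density from above, in every direction and with constants independent of $n$.

\begin{definition}
A random vector $X\in\R^n$, or its distribution, is \emph{$(p,K)$-regular} if for every nonzero $u\in\R^n$ there is a scale $s>0$ such that $u\cdot X/s$ has a density $w$ with
\[K^{-1}(1+|t|)^{-1-p}\le w(t)\le K(1+|t|)^{-1-p}\qquad\text{for all }t\in\R.\]
\end{definition}

Every projection of such a distribution is LSL. At its own scale, it is also anti-concentrated and has bounded moments of each order below $p$. The scale may depend on the direction, so the definition is invariant under invertible linear maps. We answer Question \ref{q:features} negatively for this class. Logarithms are to base $2$.

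\begin{theorem}\label{thm:learning}
For every $p\in[1,2)$ there is $c>0$ with the following property. For every $\eta\in(0,1/4)$ there is $K$ such that, for all sufficiently large $n$, some $(p,K)$-regular distribution $\mathcal D_n$ on $\R^n$ satisfies the following with $T=n^{(\log n)^c}$.
\begin{enumerate}
\item Let $\mathcal H$ be any linear space of measurable functions. If for every halfspace $f$ there is $h\in\mathcal H$ with $\E_{\mathcal D_n}|h-f|\le1-\eta$, then $\dim\mathcal H\ge T$.
\item No algorithm making $T$ statistical queries of tolerance $1/T$ achieves error $1/2-1/T$, with probability $2/3$, on every labeled distribution with marginal $\mathcal D_n$ and $\opt\le\eta$.
\item Assume that learning parity with noise rate $\eta/2$ on $m$ bits requires circuits of size $2^{m^{1-o(1)}}$ (see Section \ref{sec:background}). Then no polynomial-time algorithm, even with polynomial advice, achieves error $1/2-1/n$ with probability $2/3$ on all these labeled distributions.
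\end{enumerate}
\end{theorem}

The zero function has $L_1$ error $1$, and random guessing has classification error $1/2$. Thus the theorem excludes nearly any improvement on the trivial solutions. Since $\mathcal D_n$ is fixed, both the features and the learner may be designed with full knowledge of it.

The restriction $p<2$ means that $\mathcal D_n$ has infinite variance. We do not settle Question \ref{q:features} for lighter tails, such as projections with densities comparable to $\exp(-|t|^{0.99})$.

To prove Theorem \ref{thm:learning}, we map the cube $\{\pm1\}^m$ into $\R^n$ using monomials, so that low-degree polynomials become linear functions. Write $\chi(z)=z_1\cdots z_m$ for parity, and $\|\cdot\|_p$ for the $L_p$ norm under the uniform distribution. Polynomials of degree $O(\sqrt m)$ can agree with $\chi$ on most inputs \cite{ABFR94}. However, the usual interpolating polynomials are very large on the remaining inputs, and noise strong enough to make the distribution regular erases their signs. We need a polynomial whose typical value is comparable to its norm.

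\begin{theorem}\label{thm:sign}
For every $p\in[1,2)$ there is $c>0$ with the following property. For every $\eta>0$ there is $B$ such that, for all $m\ge1$, some polynomial $P$ on $\{\pm1\}^m$ satisfies
\[\deg P\le Bm^{1-c},\qquad \|P\|_p\le B,\qquad \PP_z[\chi(z)P(z)\ge1]\ge1-\eta.\]
In contrast, if $\|P\|_2\le B$ and $\PP_z[\chi(z)P(z)\ge1]\ge3/4$, then $\deg P\ge m/(2B^2)$.
\end{theorem}

\subsubsection{Related Work}

Weak agnostic learning of halfspaces is hard for unrestricted distributions under various complexity assumptions \cite{Dan16,Tie23}. Those results also use monomial embeddings, but they do not assert regularity of all projections. For the Gaussian and for product distributions on the cube, polynomial regression is essentially optimal among statistical query algorithms \cite{DFT15,DKPZ21}. The resulting bounds for halfspaces are polynomial in $n$ for each fixed $\eps$. Diakonikolas and Kane \cite{DK26} prove Gaussian lower bounds in a smoothed model and also ask about heavy tails. Our theorem concerns the ordinary agnostic model.

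Klivans and Sherstov \cite{KS10} proved lower bounds for arbitrary features in the uniform norm. Kalai et al.\ \cite{KKMS08} related agnostic learning of halfspaces to noisy parity, for an excess error that tends to zero with the dimension. On the positive side, Blais, O'Donnell and Wimmer \cite{BOW10} showed how to use functions of few coordinates as features under product distributions. Our construction relies on dependence between the coordinates.

The closest analytic work concerns dimension-free Markov-type inequalities \cite{FHKL16,EI20}. Such inequalities were recently proved in Gauss space for $p\ge2$ \cite{CCLZ26}, while the related heat smoothing conjecture was disproved for $1<p<2$ (see \cite{Heat26} and its references). We do not use these results. We claim no priority for the general fact that such inequalities break down below $L_2$, and the constant-factor step of our construction may overlap with that work. Earlier ideas that we do use are credited where they appear.

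\subsection{Tail Bounds for Polynomials}

Bun and Steinke showed that the moment method is essentially optimal for Chernoff-type bounds on sums of $k$-wise independent bits. Derksen et al.\ \cite{DILV24} extended this to a wider range of parameters and to small-bias distributions. For polynomials, even the most basic tail bound raises a question.

\begin{question}\label{q:markov}
Let $P$ be a nonzero polynomial of degree $d$. How large must $k$ be to ensure that every $k$-wise independent $X$ satisfies Markov's inequality
\[\PP\big[|P(X)|\ge T\|P\|_p\big]\le O(T^{-p})?\]
\end{question}

Here $X\in\{\pm1\}^n$ is $k$-wise independent if any $k$ of its coordinates are uniformly distributed. For $p=2$ it suffices to take $k=2d$, because $P^2$ has degree at most $2d$.

\subsubsection{Our Results}

For every smaller exponent, the inequality fails badly even when $k$ is polynomially larger than $d$.

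\begin{theorem}\label{thm:tail}
For every $p\in[1,2)$ there is $c>0$ such that the following holds for all sufficiently large $d$. There are a nonzero polynomial $P$ of degree at most $d$ on a Boolean cube, and a $\lceil d^{1+c}\rceil$-wise independent $X$, with
\[\PP\big[|P(X)|\ge T\|P\|_p\big]\ge1-1/T\qquad\text{for }T=\exp(d^c).\]
\end{theorem}

Theorems \ref{thm:learning}, \ref{thm:sign} and \ref{thm:tail} all follow from the next result. Call $z$ \emph{even} if $\chi(z)=1$, and \emph{odd} otherwise.

\begin{theorem}\label{thm:powers}
For every $q\in[1,2)$ there are $c\in(0,1/4]$ and $C>0$ with the following property. For all $m\ge1$ and $\delta\in(0,1/2]$, there are finitely many polynomials $P_j$ on $\{\pm1\}^m$, of degree at most $Cm^{1-c}\log(1/\delta)$, such that
\[\sum_j|P_j(z)|^q=1\ \text{ for all even }z,\qquad\sum_j|P_j(z)|^q\le\delta\ \text{ for all odd }z.\]
\end{theorem}

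The theorem fails at $q=2$. In that case the sum is a polynomial that correlates with $\chi$, so some $P_j$ has degree at least $m/2$. We prove Theorem \ref{thm:powers} in Section \ref{sec:powers}, and apply it in Sections \ref{sec:learning} and \ref{sec:tail}.

\section{Parity as a Sum of Powers}\label{sec:powers}

Fix $q\in[1,2)$. The argument has four parts.
\begin{itemize}
\item[\S\ref{sec:layer}] We approximate one layer of the cube by a polynomial of degree $\eps m$. The error below the layer is small in $L_2$, and the error above it is small in $L_q$.
\item[\S\ref{sec:factor}] Using random translates of this polynomial, we write parity as a product of two Boolean functions, each close in $L_q$ to a polynomial of degree $\eps m$.
\item[\S\ref{sec:amplify}] We compose this factorization with itself. The number of factors grows, but the saving in degree grows faster.
\item[\S\ref{sec:finish}] We recover the product of the factors from the $L_q$ norm of a random signed sum of them.
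\end{itemize}
We write $zu$ for the coordinatewise product. A Boolean function takes values in $\{\pm1\}$, and is \emph{balanced} if its mean is zero.

\subsection{Approximating One Layer}\label{sec:layer}

We begin with the discrete form of the classical density theorem for the weight $e^{-a|t|}$.

\begin{lemma}\label{lem:density}
For all $a,\eps>0$ there is a real univariate polynomial $b$ with $b(0)=1$ and
\[\sum_{t\in\Z\setminus\{0\}}|b(t)|e^{-a|t|}\le\eps.\]
\end{lemma}

\begin{proof}
Suppose that a bounded sequence $\psi$ satisfies $\sum_t\psi(t)t^je^{-a|t|}=0$ for all $j\ge0$. The function $\zeta\mapsto\sum_t\psi(t)e^{-a|t|}e^{\zeta t}$ is analytic for $|\operatorname{Re}\zeta|<a$, and all its derivatives vanish at $0$. It is therefore identically zero. On the imaginary axis it is an absolutely convergent Fourier series, so $\psi=0$.

By the Hahn--Banach theorem, polynomials are dense in $\ell_1(\Z,e^{-a|t|})$. Take a sufficiently good approximation to the indicator of $\{0\}$ and divide it by its value at $0$.
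\end{proof}

\begin{lemma}\label{lem:layer}
Let $\eps\in(0,1)$. For all sufficiently large $m$, there are a set $A\subseteq\{\pm1\}^m$ of measure $\mu>0$ on which $\chi$ is constant, and a polynomial $Q$ of degree at most $\eps m$, such that
\[Q=\one_A+\Delta_1+\Delta_2,\qquad\|\Delta_1\|_2\le\eps\mu^{1/2},\qquad\|\Delta_2\|_q\le\eps\mu^{1/q}.\]
\end{lemma}

\begin{proof}
Set $r=(q+2)/2$, $\theta=\eps/11$ and $a=\theta(2-q)/4$. Then $(1-r/2)\theta=a$ and $(r/q-1)\theta\ge a$. Let $b$ be given by Lemma \ref{lem:density} for $a$ and $\eps/2$. It does not depend on $m$.

Choose $w\in\{0,\dots,m\}$ to maximize $\binom mw e^{r\theta w}$. Let $t(z)=|\{i:z_i=1\}|-w$ and $A=\{z:t(z)=0\}$. By the choice of $w$,
\[\PP_z[t(z)=j]\le\mu e^{-r\theta j}\qquad\text{for all }j\in\Z.\]
Summing over the $m+1$ values of $t$ shows that $\mu\ge e^{-2\theta m}/(m+1)$.

The function $G=e^{\theta t}b(t)$ equals $1$ on $A$. By the triangle inequality,
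\begin{align*}
\|G\one_{t<0}\|_2&\le\mu^{1/2}\sum_{j<0}|b(j)|e^{-(1-r/2)\theta|j|}\le\tfrac{\eps}{2}\mu^{1/2},\\
\|G\one_{t>0}\|_q&\le\mu^{1/q}\sum_{j>0}|b(j)|e^{-(r/q-1)\theta j}\le\tfrac{\eps}{2}\mu^{1/q}.
\end{align*}
The exponential decay on both sides is where we use $q<r<2$.

Let $D=\lceil10\theta m\rceil$, and let $H$ be the Taylor polynomial of $e^y$ of degree $D-1$. For $|y|\le\theta m$,
\[|H(y)-e^y|\le e^{\theta m}\frac{(\theta m)^D}{D!}\le e^{\theta m}(e/10)^D\le e^{-9\theta m}.\]
Put $Q=H(\theta t)b(t)$. For large $m$ its degree is at most $10\theta m+\deg b\le\eps m$, and
\[\|Q-G\|_\infty\le e^{-9\theta m}\max_{|j|\le m}|b(j)|\le\tfrac{\eps}{2}\mu^{1/2}.\]
Take $\Delta_1=G\one_{t<0}+(Q-G)$ and $\Delta_2=G\one_{t>0}$.
\end{proof}

\subsection{Factoring Parity}\label{sec:factor}

A random signed sum of about $1/\mu$ translates of $Q$ keeps both error terms small in $L_q$. This is the easy direction of the standard estimate for sums of independent random variables in $L_q$ \cite{JS89}. We will also need to round the sum to $\pm1$. The rounding must be multilinear, since we have no control of higher moments of the error. We use a product familiar from proofs of the central limit theorem \cite{McL74}.

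\begin{lemma}\label{lem:round}
For every $\eps>0$ there are $M$ and a multilinear polynomial $\Psi:\R^M\to\R$ with $\Psi(0)=0$ and the following property. If $W_1,\dots,W_M$ are independent copies of any symmetric random variable $W$ with $\E W^2=1$ and $\E W^4\le4$, then
\[\|\Psi(W_1,\dots,W_M)-\sgn(W_1+\dots+W_M)\|_2\le\eps.\]
\end{lemma}

\begin{proof}
Let $G=M^{-1/2}\sum_aW_a$, and for fixed real $t$ let
\[\Pi_t=e^{-t^2/2}\prod_{a=1}^M\big(1+itW_a/\sqrt M\big).\]
Then $\E|\Pi_t|^2=e^{-t^2}(1+t^2/M)^M\le1$. For all real $y$ we have $\cos y+y\sin y=1+y^2/2+O(y^4)$. Together with the symmetry of $W$, this gives
\[\E[\Pi_te^{-itG}]=e^{-t^2/2}\Big(1+\frac{t^2}{2M}+O\Big(\frac{t^4}{M^2}\Big)\Big)^M\longrightarrow1.\]
Hence $\|\Pi_t-e^{itG}\|_2\to0$ as $M\to\infty$, uniformly over the allowed laws of $W$.

Choose a finite sum $\psi(y)=\sum_j\alpha_j\sin(t_jy)$ that is within $\eps/3$ of $\sgn$ in $L_2$ of the standard Gaussian. A Fej\'er mean of a square wave with a long period will do. The function $(\psi-\sgn)^2$ is bounded, and continuous away from $0$. By Lyapunov's central limit theorem for triangular arrays, $\|\psi(G)-\sgn(G)\|_2\le\eps/2$ for all large $M$, again uniformly over $W$. So $\Psi=\sum_j\alpha_j\operatorname{Im}\Pi_{t_j}$ works for large $M$.
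\end{proof}

\begin{proposition}\label{prop:two}
For every $\eps>0$ and all sufficiently large $\ell$, there are balanced Boolean functions $F_1,F_2$ on $\{\pm1\}^\ell$ with $F_1F_2=\chi$, each within $L_q$ distance $\eps$ of a polynomial of degree at most $\eps\ell$.
\end{proposition}

\begin{proof}
Take $M$ and $\Psi$ from Lemma \ref{lem:round} with error $\eps/4$. Let $\eps'$ be sufficiently small in terms of $\eps$, $M$ and $\Psi$. Apply Lemma \ref{lem:layer} with $\eps'$ and $m=\ell-2$. Since $\mu\le1/2$, the integer $N=\lceil1/(2\mu)\rceil$ satisfies $v:=2N\mu\in[1,2]$.

Choose independent uniform points $u_1,\dots,u_N$ in the parity class containing $A$, and independent uniform signs $\sigma_1,\dots,\sigma_N$. Define
\[V(z)=v^{-1/2}\sum_j\sigma_jQ(zu_j),\qquad W(z)=v^{-1/2}\sum_j\sigma_j\one_A(zu_j).\]
For now, fix $z$ and take norms over the random choices. If $z$ is odd, then $W(z)=0$. If $z$ is even, then each $zu_j$ lies in $A$ with probability $2\mu$. In that case $W(z)$ is symmetric, $\E W(z)^2=1$, and $\E W(z)^4\le(v+3v^2)/v^2\le4$.

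In either case $zu_j$ has density at most $2$ with respect to the uniform distribution. Therefore
\begin{align*}
\E\Big|\sum_j\sigma_j\Delta_1(zu_j)\Big|^2&\le v(\eps')^2,\\
\E\Big|\sum_j\sigma_j\Delta_2(zu_j)\Big|^q&\le\E\Big(\sum_j\Delta_2(zu_j)^2\Big)^{q/2}\le\sum_j\E|\Delta_2(zu_j)|^q\le v(\eps')^q.
\end{align*}
It follows that $\|V(z)-W(z)\|_q\le3\eps'$. Also $\|W(z)\|_q\le1$.

Take $M$ independent copies $(V_a,W_a)$ of $(V,W)$. By expanding the product and using independence, for every $I\subseteq[M]$ we get
\[\Big\|\prod_{a\in I}V_a(z)-\prod_{a\in I}W_a(z)\Big\|_q\le(1+3\eps')^M-1.\]
Let $P=\Psi(V_1,\dots,V_M)$. Let $h(z)=\sgn(\sum_aW_a(z))$ for even $z$, and $h(z)=0$ for odd $z$. For small $\eps'$, the last display and Lemma \ref{lem:round} give $\|P(z)-h(z)\|_q\le\eps/2$ for every $z$. After averaging $q$th powers over $z$, we can fix the random choices so that $\|P-h\|_q\le\eps/2$ on the cube.

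Put $h'(z)=h(-z_1,z_2,\dots,z_m)$, and define
\[F_1=(h+h')z_{m+1},\qquad F_2=(h-h')z_{m+2}.\]
At each point exactly one of $h,h'$ is nonzero. So $F_1$ and $F_2$ are Boolean and balanced, and their product is parity on $\ell$ bits. Replacing $h$ by $P$ gives approximations with error at most $\eps$ and degree at most $M\eps'm+1\le\eps\ell$.
\end{proof}

\subsection{Amplifying the Saving}\label{sec:amplify}

If we simply composed the approximating polynomials, their errors would accumulate. Instead we compose the exact Boolean functions, and keep track of approximations of all degrees at once. For $\lambda\ge0$, define the norm
\[\|f\|_{[\lambda]}=\inf\Big\{\sum_je^{\lambda\deg f_j}\|f_j\|_q\ :\ f=\sum_jf_j\Big\},\]
where the sums are finite. It is nondecreasing in $\lambda$ and equals $\|f\|_q$ at $\lambda=0$. We use two further properties.
\begin{itemize}
\item[(i)] If $f$ and $g$ depend on disjoint sets of variables, then $\|fg\|_{[\lambda]}\le\|f\|_{[\lambda]}\|g\|_{[\lambda]}$. To see this, multiply their decompositions.
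\item[(ii)] If $\|f\|_{[\lambda]}<B$ and $D\ge0$, then $f=P+\Delta$, where $\deg P\le D$ and $\|\Delta\|_{[\lambda']}\le Be^{-(\lambda-\lambda')D}$ for all $0\le\lambda'\le\lambda$. To see this, let $P$ collect the terms of degree at most $D$.
\end{itemize}
For $F$ on $\ell$ bits, write $F\circ f=F(f(z^1),\dots,f(z^\ell))$, where $z^1,\dots,z^\ell$ are disjoint blocks of variables.

\begin{lemma}\label{lem:compose}
Let $f=P+\Delta$ be a balanced Boolean function, with $\deg P\le D$ and $\|\Delta\|_{[\lambda]}\le\eps$. Then every $F:\{\pm1\}^\ell\to\R$ satisfies
\[\|F\circ f\|_{[\lambda]}\le(1+2\eps)^\ell\|F\|_{[\lambda D]}.\]
\end{lemma}

\begin{proof}
The map $F\mapsto F\circ f$ is linear. It therefore suffices to prove the bound with $e^{\lambda D\deg F}\|F\|_q$ in place of $\|F\|_{[\lambda D]}$.

Identify $F$ with its multilinear extension, and let $\partial_IF$ be its derivative in the variables of $I\subseteq[\ell]$. This derivative does not depend on those variables. Each single derivative is half the difference of two restrictions, so $\|\partial_IF\|_q\le\|F\|_q$. Write $\Delta_I=\prod_{i\in I}\Delta(z^i)$. Multilinearity gives
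\[F\circ f=\sum_I\Delta_I\cdot\big((\partial_IF)\circ P\big),\qquad(\partial_IF)\circ P=\sum_{J\subseteq[\ell]\setminus I}(-1)^{|J|}\Delta_J\cdot\big((\partial_{I\cup J}F)\circ f\big).\]
In each term, the two factors depend on disjoint blocks. Since $f$ is balanced, composition with $f$ preserves $L_q$ norms. The second identity thus gives
\[\|(\partial_IF)\circ P\|_q\le(1+\eps)^{\ell-|I|}\|F\|_q.\]
Moreover, $(\partial_IF)\circ P$ has degree at most $D\deg F$. By the first identity and (i),
\[\|F\circ f\|_{[\lambda]}\le e^{\lambda D\deg F}\|F\|_q\sum_I\eps^{|I|}(1+\eps)^{\ell-|I|}=(1+2\eps)^\ell e^{\lambda D\deg F}\|F\|_q.\qedhere\]
\end{proof}

The lemma is useful when the inner error is $O(1/\ell)$. We obtain this accuracy by multiplying $\ell$ copies of the inner function and truncating the product. This increases the ratio of degree to number of variables by only an absolute constant factor. Amortizing error across a product in this way follows an idea of Sherstov \cite{She13}.

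\begin{proposition}\label{prop:many}
There is an integer $\ell\ge4$ such that the following holds for all $i\ge0$, with $k=2^i$ and $m=\ell^{2i}$. Parity on $m$ bits is a product of $k$ balanced Boolean functions $f$, each satisfying $\|f\|_{[k^3/m]}<6$.
\end{proposition}

\begin{proof}
Fix $\eps>0$ so that $e^{48\eps}(1+\eps)+e^{48}\eps\le2$. Take $\ell\ge4$ and $F_1,F_2$ from Proposition \ref{prop:two}. Splitting $F_a$ into its approximation and a remainder of degree at most $\ell$ shows that $\|F_a\|_{[48/\ell]}\le2$.

We use induction on $i$. For $i=0$, take $f=z_1$. Now let $f$ be one of the factors at stage $i$, and set
\[\lambda=k^3/m,\qquad\lambda'=8\lambda/\ell^2\le\lambda/2,\qquad D=6\ell/\lambda.\]
Let $g$ be the product of $\ell$ copies of $f$ on disjoint blocks. It is balanced, and $\|g\|_{[\lambda]}<6^\ell<e^{2\ell}$ by (i). By (ii), we can write $g=P+\Delta$ with $\deg P\le D$ and
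\[\|\Delta\|_{[\lambda']}\le e^{2\ell-3\ell}\le\frac1{2\ell}.\]
Since $\lambda'D=48/\ell$, Lemma \ref{lem:compose} gives
\[\|F_a\circ g\|_{[\lambda']}\le2(1+1/\ell)^\ell<6\qquad(a=1,2).\]

Replace each factor $f$ by the two balanced functions $F_1\circ g$ and $F_2\circ g$, using the same $\ell^2$ blocks of $m$ bits for every $f$. The product of these two functions is the product of $f$ over all the blocks. Hence the product of all $2k$ new functions is parity on $\ell^2m$ bits. Finally, $\lambda'=(2k)^3/(\ell^2m)$, as required.
\end{proof}

\subsection{From Factors to Powers}\label{sec:finish}

The last ingredient is that $|\sigma_1+\dots+\sigma_k|^q$ has a noticeable correlation with $\sigma_1\cdots\sigma_k$. Fourier coefficients of this function were also used by Li, Wang and Woodruff \cite{LWW21}. In this subsection, implied constants depend only on $q$.

\begin{lemma}\label{lem:gap}
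There is $\kappa=\kappa(q)\in(0,1)$ with the following property. For even $k\ge2$, let $a_\pm$ be the $L_q$ norm of $\sigma_1+\dots+\sigma_k$ when $\sigma\in\{\pm1\}^k$ is uniform subject to $\chi(\sigma)=\pm1$. Then $a_\pm\le\sqrt{2k}$ and $|a_+-a_-|\ge\kappa/k$.
\end{lemma}

\begin{proof}
Each conditional second moment is at most $2k$, which gives the first claim. By scaling, there is $c_q>0$ such that
\[|y|^q=c_q\int_0^\infty(1-\cos ty)\,t^{-1-q}\,dt.\]
For uniform $\sigma$ we have $\E[\chi(\sigma)e^{it\sum_j\sigma_j}]=(i\sin t)^k$. As $k$ is even,
\[|a_+^q-a_-^q|=2c_q\int_0^\infty(\sin t)^k\,t^{-1-q}\,dt=\Omega(k^{-1/2}).\]
The last step holds because $(\sin t)^k\ge1/2$ when $|t-\pi/2|\le k^{-1/2}$. On the other hand, the mean value theorem gives $|a_+^q-a_-^q|\le2\sqrt{2k}\,|a_+-a_-|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:powers}]
First suppose that $m=\ell^{2i}$ with $i\ge1$. Let $k=2^i$, and let $f_1,\dots,f_k$ be the factors from Proposition \ref{prop:many}. By (ii) with $\lambda'=0$, there are polynomials $Q_j$ of degree $O((m/k^3)\log k)$ with $\|Q_j-f_j\|_q\le\kappa/(8k^2)$.

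Choose independent uniform even points $u\in\{\pm1\}^m$ and $\xi\in\{\pm1\}^k$, and set
\[R(z)=\sum_{j=1}^k\xi_jQ_j(zu).\]
The law of $R(z)$ depends only on $\chi(z)$. Let $b_\pm$ be its $L_q$ norm when $\chi(z)=\pm1$. The vector $(\xi_jf_j(zu))_j$ is uniform among the sign vectors with product $\chi(z)$. Also, $zu$ has density at most $2$. Thus
\[|b_\pm-a_\pm|\le2k\cdot\frac{\kappa}{8k^2}=\frac{\kappa}{4k}.\]
By Lemma \ref{lem:gap}, $|b_+-b_-|\ge\kappa/(2k)$ and $b_\pm=O(\sqrt k)$. After negating $z_1$ if necessary, we therefore have $b_-/b_+\le1-\Omega(k^{-3/2})$.

Let $P$ be a product of $O(k^{3/2}\log(1/\delta))$ independent copies of $R/b_+$. Then $\E|P(z)|^q$ equals $1$ for even $z$ and is at most $\delta$ for odd $z$. The degree of $P$ is
\[O\big(mk^{-3/2}\log k\,\log(1/\delta)\big)=O\big((m/k)\log(1/\delta)\big)=O\big(m^{1-c}\log(1/\delta)\big),\]
where $c=1/(2\log\ell)$. The random polynomial $P$ has finitely many outcomes. Multiplying each by the $q$th root of its probability gives the polynomials $P_j$.

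For general $m$, use the least $i\ge1$ with $\ell^{2i}\ge m$, and set the extra variables to $1$.
\end{proof}

\section{Learning Halfspaces with Heavy Tails}\label{sec:learning}

We now turn the sum of powers into a single polynomial, and use it to show that every parity is close to a halfspace under a regular distribution.

\subsection{Background}\label{sec:background}

For $1\le q\le2$, let $S_q$ be the symmetric stable random variable with $\E e^{itS_q}=e^{-|t|^q}$. We use the following standard facts \cite{Nol20}.
\begin{itemize}
\item For independent copies $S_q^{(j)}$, the sum $\sum_ja_jS_q^{(j)}$ has the law of $(\sum_j|a_j|^q)^{1/q}S_q$.
\item The density of $S_q$ is at most $1/\pi$. For $q<2$ it lies between two positive constant multiples of $(1+|t|)^{-1-q}$. In particular, $\E|S_q|^p<\infty$ for $0<p<q$.
\item For $q>1$, we have $\E|S_q|=\frac2\pi\Gamma(1-1/q)$.
\end{itemize}

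A \emph{statistical query} of tolerance $\tau$ is a function $\phi:\R^n\times\{\pm1\}\to[-1,1]$. The oracle may answer with any number within $\tau$ of $\E\phi(x,y)$.

For $I\subseteq[m]$, write $\chi_I(z)=\prod_{i\in I}z_i$. In \emph{learning parity with noise rate $\nu$}, a set $I$ is chosen uniformly. Each example is a uniform $z\in\{\pm1\}^m$ with the label $\chi_I(z)$, flipped independently with probability $\nu$. Part 3 of Theorem \ref{thm:learning} assumes the following: for every $\beta<1$ and all sufficiently large $m$, no circuit of size $2^{m^\beta}$ distinguishes such examples from randomly labeled ones with advantage $1/3$. For comparison, the algorithm of Blum, Kalai and Wasserman \cite{BKW03} takes time $2^{O(m/\log m)}$.

\subsection{Computing Parity with a Bounded Moment}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
The variable $S_2$ is Gaussian with variance $2$. For all real $y$ we have $|1+y|^{1/2}=1+y/2-y^2/8+O(|y|^3)$. So we can fix a small $\tau>0$ with $\E|1+\tau S_2|^{1/2}<1$. As $q\to2$, the variable $S_q$ converges in distribution to $S_2$, and $\E|S_q|$ stays bounded. By uniform integrability, we can fix $q\in(p,2)$ with
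\[\rho:=\E|1+\tau S_q|^{1/2}<1.\]
This choice does not depend on $\eta$.

Apply Theorem \ref{thm:powers} with this $q$ and a constant $\delta$ to be chosen, and let $Y=\sum_jS_q^{(j)}P_j$. For even $z$, the value $Y(z)$ has the law of $S_q$. For odd $z$, it has the law of $sS_q$ for some $0\le s\le\delta^{1/q}$. Take independent copies $Y_1,\dots,Y_M$, and set
\[\Pi=\prod_{a=1}^M(1+\tau Y_a),\qquad P=2-4\Pi.\]
For even $z$,
\[\PP[P(z)<1]\le\PP[|\Pi(z)|>1/4]\le2\rho^M.\]
For odd $z$,
\[\PP[P(z)>-1]\le4\,\E|\Pi(z)-1|\le4\Big(\big(1+\tau\delta^{1/q}\E|S_q|\big)^M-1\Big).\]
Choose $M$, and then $\delta$, to make both bounds at most $\eta/3$.

By independence, $\|P(z)\|_p\le B_0:=2+4(1+\tau\|S_q\|_p)^M$ for every $z$. Average over $z$ and apply Markov's inequality twice. Some outcome of $P$ then has $\|P\|_p^p\le3B_0^p$ and $\PP_z[\chi(z)P(z)<1]\le\eta$. Its degree is at most $MCm^{1-c}\log(1/\delta)$. Since $M$ and $\delta$ depend only on $p$ and $\eta$, the first claim follows.

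For the second claim, let $(z,z')$ be a uniformly random edge of the cube. With probability at least $1/2$, both endpoints satisfy $\chi P\ge1$, and then $|P(z)-P(z')|\ge2$. Hence
\[2\le\E|P(z)-P(z')|^2=\frac4m\sum_I|I|\,\widehat P(I)^2\le\frac{4B^2\deg P}{m}.\qedhere\]
\end{proof}

\subsection{The Distribution}

Fix $p$ and $\eta$. Let $c_0\in(0,1/4]$ and $B\ge1$ be the constants from Theorem \ref{thm:sign} for $p$ and $\eta/8$. Set
\[m=\lceil(\log n)^{1+c_0}\rceil,\qquad d=Bm^{1-c_0}.\]
Then $d\log(m+1)=O((\log n)^{1-c_0^2}\log\log n)$, so $(m+1)^d\le n\le2^m$ for large $n$. We can therefore choose a map $\Phi:\{\pm1\}^m\to\{\pm1\}^n$ whose coordinates are distinct multilinear monomials, including all those of degree at most $d$. For $u\in\R^n$, write $P_u=u\cdot\Phi$. This polynomial is nonzero whenever $u$ is.

The next lemma serves only to make our distribution efficiently samplable. Its routine proof is in the appendix.

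\begin{lemma}\label{lem:sample}
For large $n$ and $L=n^6$, there are $y_1,\dots,y_L\in\{\pm1\}^m$ such that, for all $u\in\R^n$,
\[\tfrac12\|P_u\|_p\le\Big(\frac1L\sum_j|P_u(y_j)|^p\Big)^{1/p}\le2\|P_u\|_p.\]
\end{lemma}

Choose $\delta>0$, depending only on $p$ and $\eta$, so that $\PP[2\delta B|S_p|\ge1]\le\eta/8$. Let $Z$ be uniform on $\{\pm1\}^m$ and let $R$ be uniform on $[1,2]$. With all random variables independent, define $\mathcal D_n$ to be the law of
\begin{equation}\label{eq:X}
X=R\,\Phi(Z)+\delta L^{-1/p}\sum_{j=1}^LS_p^{(j)}\Phi(y_j).
\end{equation}

\begin{proposition}\label{prop:distribution}
The vector $X$ is $(p,K)$-regular for some $K=K(p,\eta)$. Moreover, for each $I\subseteq[m]$ there is a halfspace $f_I$ with $\PP[f_I(X)\ne\chi_I(Z)]\le\eta/4$.
\end{proposition}

\begin{proof}
Let $u\ne0$. By stability and Lemma \ref{lem:sample},
\begin{equation}\label{eq:projection}
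u\cdot X=R\,P_u(Z)+\delta_u\|P_u\|_p\,S_p,
\end{equation}
where $\delta_u\in[\delta/2,2\delta]$ and $S_p$ is independent of $(R,Z)$.

To prove regularity, rescale $u$ so that $\|P_u\|_p=1$. Put $U=RP_u(Z)$ and $\omega(t)=(1+|t|)^{-1-p}$. By \eqref{eq:projection}, the density of $u\cdot X$ at $t$ is comparable to $\E\,\omega(t-U)$, with constants depending only on $p$ and $\delta$. We show that this expectation is comparable to $\omega(t)$.

Since $\E|U|\le2$, we have $|U|\le4$ with probability at least $1/2$. This gives $\E\,\omega(t-U)\ge\omega(t)/250$.

For the upper bound, condition on $P_u(Z)=y\ne0$. Then $U$ is uniform between $y$ and $2y$. So away from the origin $U$ has a density, and its value at $s$ is at most
\[\frac2{|s|}\,\PP\big[|P_u(Z)|\ge|s|/2\big]\le(2/|s|)^{1+p}.\]
For $|t|\ge1$, splitting according to whether $|U|\le|t|/2$ gives
\[\E\,\omega(t-U)\le8\,\omega(t)+(4/|t|)^{1+p}\int_\R\omega=O(\omega(t)).\]
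For $|t|<1$, the bound $\omega\le1$ suffices. This proves regularity.

For nonempty $I$, apply Theorem \ref{thm:sign} to the variables in $I$. For $I=\emptyset$, take the constant polynomial $1$. In both cases we obtain $u$ with $\|P_u\|_p\le B$ and $\PP[\chi_I(Z)P_u(Z)<1]\le\eta/8$. By the choice of $\delta$, the last term of \eqref{eq:projection} has absolute value less than $1$ except with probability $\eta/8$. Since $R\ge1$, we can take $f_I(x)=\sgn(u\cdot x)$.
\end{proof}

\subsection{The Lower Bounds}

Set $c=c_0/2$, so that $T=n^{(\log n)^c}=2^{o(m)}$. The variables $\chi_I(Z)$ are orthonormal. By Bessel's inequality, every bounded measurable $g$ satisfies
\begin{equation}\label{eq:bessel}
\sum_{I\subseteq[m]}\E[g(X)\chi_I(Z)]^2\le\E[g(X)^2].
\end{equation}
Features need not be bounded, so we will truncate them before applying \eqref{eq:bessel}.

\begin{proof}[Proof of Theorem \ref{thm:learning}, part 1]
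We may replace $\mathcal H$ by its subspace of integrable functions, viewed inside $L_1(\mathcal D_n)$. Let $r$ be its dimension. By Auerbach's lemma, it has a basis $h_1,\dots,h_r$ with $\|h_i\|_1=1$ such that each $h=\sum_i\alpha_ih_i$ has $\max_i|\alpha_i|\le\|h\|_1$. Let $\mathcal E$ be the event that $\sum_i|h_i(X)|\le4r/\eta$. By Markov's inequality, $\PP[\mathcal E]\ge1-\eta/4$.

Fix $I$, and let $h\in\mathcal H$ approximate $f_I$. Then $\|h\|_1\le2$ and $\E|h(X)-\chi_I(Z)|\le1-\eta/2$. Since $h\chi_I\ge1-|h-\chi_I|$ pointwise,
\[\frac\eta4\le\E[\one_{\mathcal E}\,h(X)\chi_I(Z)]\le2\sum_{i=1}^r\big|\E[\one_{\mathcal E}\,h_i(X)\chi_I(Z)]\big|.\]
Square this inequality, apply Cauchy--Schwarz, and sum over $I$. By \eqref{eq:bessel},
\[\frac{\eta^22^m}{64}\le r\sum_{i=1}^r\E[\one_{\mathcal E}\,h_i(X)^2]\le\frac{4r^3}{\eta}.\]
Thus $r=\Omega(\eta2^{m/3})$, which exceeds $T$ for large $n$.
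\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learning}, part 2]
We use the standard argument of Blum et al.\ \cite{BFJ94}. For each $I$, the labeled example $(X,\chi_I(Z))$ has marginal $\mathcal D_n$ and $\opt\le\eta/4$. Write a query as $\phi(x,y)=a(x)+y\,g(x)$, where $|g|\le1$. Let the oracle answer $\E\,a(X)$ whenever this is within the tolerance, and answer exactly otherwise.

Fix the algorithm's random choices, and consider the run in which every answer is $\E\,a(X)$. By \eqref{eq:bessel}, each of these answers is invalid for at most $T^2$ sets $I$. Similarly, the hypothesis produced by this run has error at most $1/2-1/T$ for at most $T^2$ sets $I$. For uniformly random $I$, the algorithm therefore succeeds with probability at most $(T+1)T^22^{-m}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learning}, part 3]
Given an example $(z,y)$ on $m$ bits, sample $X$ from \eqref{eq:X} with $Z=z$ and output $(X,y)$. With $y_1,\dots,y_L$ as advice, this takes time $\poly(n)$.\footnote{Stable variables can be sampled by an explicit formula \cite{CMS76}. The learner and its hypothesis read only polynomially many bits, and each coordinate of $X$ has bounded density given $Z$. So polynomially many bits of precision reproduce their input up to negligible statistical distance.} Noisy parity examples with noise rate $\eta/2$ become examples with marginal $\mathcal D_n$ and $\opt\le\eta/4+\eta/2\le\eta$. Random labels remain independent of $X$.

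Run the supposed learner, and test its hypothesis on $n^3$ fresh examples. Accept if the empirical error is at most $1/2-1/(2n)$. By Hoeffding's inequality, we accept with probability at least $2/3-o(1)$ for noisy parities, and with probability $o(1)$ for random labels. Fixing the internal randomness gives a distinguishing circuit of size $\poly(n)=2^{O(m^{1/(1+c_0)})}$. This contradicts the assumption.
\end{proof}

\section{Tail Bounds for Polynomials}\label{sec:tail}

We apply Theorem \ref{thm:powers} to many disjoint blocks. It is exponentially unlikely that all the blocks are even, but conditioning on this event preserves a large amount of independence.

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Fix $q\in(p,2)$, and let $c_0$ be the exponent in Theorem \ref{thm:powers}. Set
\[m=\lceil d^{1+c_0/2}\rceil,\qquad r=\lceil d^{c_0/2}\rceil,\qquad c=c_0/3.\]
Take the polynomials $P_j$ on $m$ bits for $\delta=1/4$. On $r$ disjoint blocks, define the random polynomial
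\[Y(z^1,\dots,z^r)=\sum_{j_1,\dots,j_r}S_q^{(j_1,\dots,j_r)}P_{j_1}(z^1)\cdots P_{j_r}(z^r),\]
with independent stable coefficients. Its degree is $O(rm^{1-c_0})=O(d^{1-c_0^2/2})$, which is at most $d$ for large $d$.

For fixed $z$, the value $Y(z)$ has the law of $s(z)S_q$, where $s(z)^q=\prod_{b=1}^r\sum_j|P_j(z^b)|^q$. Since $p/q\ge1/2$,
\[\E\|Y\|_p^p\le\E|S_q|^p\Big(\frac{1+4^{-p/q}}2\Big)^r\le\E|S_q|^p\,(3/4)^r.\]

Let $X$ be uniform among the inputs whose blocks are all even. It is $(m-1)$-wise independent, and $m-1\ge\lceil d^{1+c}\rceil$ for large $d$. Since $s(X)=1$, the density bound for $S_q$ gives
\[\PP_{X,Y}\big[|Y(X)|<1/(3T)\big]\le1/(3T).\]
By Markov's inequality, some outcome $P$ of $Y$ satisfies both
\[\|P\|_p^p\le3\,\E|S_q|^p\,(3/4)^r\qquad\text{and}\qquad\PP_X\big[|P(X)|<1/(3T)\big]\le1/T.\]
In particular, $P\ne0$. Since $d^c=o(r)$, the first bound gives $T\|P\|_p\le1/(3T)$ for large $d$. The second bound then proves the theorem.
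\end{proof}

\section{Further Work}

The main remaining question is whether an analogue of Theorem \ref{thm:learning} holds with finite variance. The case closest to the work of Bun and Steinke is that of distributions whose projections all have densities comparable to $\exp(-|t|^\gamma)$, for a fixed $\gamma<1$. The second claim of Theorem \ref{thm:sign} shows that our route through low-degree polynomials for parity stops at $p=2$. It does not show that small feature spaces exist beyond that point.

It would also be interesting to find the best exponent in Theorem \ref{thm:powers}. We have not computed the constant $c$ given by our proof. It cannot exceed $1/2$. Indeed, a degree-$d$ polynomial $P$ with values in any Banach space satisfies $\|\mathcal LP\|_\infty\le d^2\|P\|_\infty$ \cite[Theorem 4]{EI20}, where $\mathcal LP(z)=\frac12\sum_{z'\sim z}(P(z)-P(z'))$ and the sum is over the neighbors of $z$. Applying this to the $\ell_q$-valued polynomial $(P_j)_j$ gives $d^2\ge m(1-\delta^{1/q})/2$.

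\appendix
\section{Sampling the Norm}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Each Fourier coefficient of $P_u$ is at most $\|P_u\|_1$ in absolute value, so $\|P_u\|_\infty\le n\|P_u\|_p$. The unit sphere of the $n$-dimensional space $\{P_u:u\in\R^n\}$, with the norm $\|\cdot\|_p$, has a $1/(8n)$-net of size at most $(17n)^n$.

Choose $y_1,\dots,y_L$ independently and uniformly. For $P$ in the net, the variables $|P(y_j)|^p$ lie in $[0,n^2]$ and have mean $1$. By Hoeffding's inequality, their average lies outside $[3/4,5/4]$ with probability at most $2\exp(-n^2/8)$. For large $n$, a union bound gives points for which all these averages, and hence their $p$th roots, lie in $[3/4,5/4]$.

Every polynomial on the unit sphere is within uniform distance $1/8$ of a net point. Its empirical norm therefore lies in $[1/2,2]$, and the lemma follows by scaling.
\end{proof}

\end{document}
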